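\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{Classical Solutions of Degenerate Hamilton--Jacobi--Bellman Equations for Control Systems Driven by Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider control problems in which an $\R^n$-valued state follows $dX=F(t,X_-,u)\,dL$, where $L$ is a real L\'evy process with an exponential moment, and the cost solves a backward equation driven by the Teugels martingales of $L$. The control set is compact, the data are smooth and satisfy uniform bounds, and the generator satisfies the jump condition of the comparison theorem. No nondegeneracy of $F$ is assumed. We determine the processes $L$ for which the value function is always a classical solution of the Hamilton--Jacobi--Bellman equation, in the sense that its time derivative is continuous, the nonlocal operator converges absolutely, and the equation holds at every interior point. This happens if and only if $L$ has no Gaussian part and either has infinite variation or is the sum of its jumps. The L\'evy measure needs no density, symmetry or scaling property. For these processes we also prove It\^o's formula for the value function, and show that a control is optimal exactly when it minimizes the Hamiltonian. For every other $L$ we give smooth data whose value function is not differentiable in time.
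\end{abstract}

\section{Introduction}

Dynamic programming replaces a stochastic control problem by a Hamilton--Jacobi--Bellman (HJB) equation. The method is most useful when the value function solves this equation pointwise, since a control can then be tested by evaluating the Hamiltonian along its trajectory. When the controller can remove the noise, or the noise acts only in some directions, such regularity is not expected, and one works with viscosity solutions.

For costs given by backward stochastic differential equations (BSDEs), the viscosity approach goes back to Peng \cite{Peng}. Jumps were included by Barles, Buckdahn and Pardoux \cite{BBP} and, with controls, by Li and Peng \cite{LiPeng}. Recently Lin, Meng and Tang \cite{LMT} studied the system $dX=F(t,X_-,u)\,dL$ for a general real L\'evy process $L$, with a BSDE driven by the Teugels martingales of Nualart and Schoutens \cite{NS}. For Lipschitz data they treat the value function as a viscosity solution of an equation whose nonlocal term is a single integral over all jump sizes. We ask for which $L$ this integral can be applied to the value function itself, so that the equation holds without test functions.

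The known results on classical solvability rely on ellipticity. The nonlocal Evans--Krylov theorem of Caffarelli and Silvestre \cite{CS}, its extension by Serra \cite{Serra}, and the time regularity theory of Chang-Lara and Kriventsov \cite{CK} concern operators comparable to a fractional Laplacian. So does the differentiability theorem of Silvestre \cite{Sil} for critical Hamilton--Jacobi equations. One degenerate equation, the parabolic obstacle problem for the fractional Laplacian, was treated by Caffarelli and Figalli \cite{CF}. In optimal stopping it is also known that smooth fit depends on the small-time behaviour of the L\'evy process \cite{AK}.

Less is known about general degenerate equations. Jing \cite{Jing} proved semiconcavity in time and space for finite L\'evy measures, and Mou \cite{Mou} proved semiconcavity for stationary equations. The closest work that we know is that of Chowdhury and Jakobsen \cite{CJ}. They consider stationary equations with symmetric, state-independent small jumps, where at least one control gives a nondegenerate stable-like operator, and show that the corresponding fractional Laplacian of the solution belongs to $L^\infty$. They also observe that Lipschitz solutions of such equations are pointwise solutions when the order is less than one.

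Our answer involves two classes of processes. Let $\sigma$ be the Gaussian coefficient and $\nu$ the L\'evy measure of $L$. We say that $L$ is of
\begin{itemize}
\item \emph{type I} if $\sigma=0$ and $\int_{|\zeta|\le1}|\zeta|\,\nu(d\zeta)=\infty$;
\item \emph{type II} if $\sigma=0$, $\int_{|\zeta|\le1}|\zeta|\,\nu(d\zeta)<\infty$ and $L_t=\sum_{s\le t}\Delta L_s$.
\end{itemize}
Normal inverse Gaussian and Meixner processes are of type I. Driftless variance gamma and compound Poisson processes are of type II. As in \cite{LMT}, we assume that $L$ has an exponential moment, that the control set is compact, and that the generator satisfies the jump condition for comparison. Our data are smoother than in \cite{LMT} and satisfy uniform bounds (Assumption~\ref{ass:data}), but the generator may be nonlinear in the Teugels coefficients. Under these assumptions we obtain three results.

First, if $L$ is of type I or II, the value function is the unique classical solution of the HJB equation (Theorem~\ref{thm:classical}). Here ``classical'' means that the time derivative is continuous, all terms of the equation exist at every interior point, and the equation holds there. The state dimension is arbitrary and $F$ may degenerate in any way. The measure $\nu$ may be one-sided, atomic or lacunary. For type I we also allow a drift in the span of the available noise directions.

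Second, in the same setting, It\^o's formula holds for the value function along every controlled trajectory, and a control is optimal if and only if it minimizes the Hamiltonian almost everywhere (Theorem~\ref{thm:ver}). For comparison, the nonsmooth verification theorems for diffusions in \cite{YZ} use superdifferentials, and those in \cite{GR} require uncontrolled noise.

Third, for every other $L$ there are smooth data, in dimension one or two, whose value function is not differentiable in time (Theorem~\ref{thm:counter}). Types I and II are therefore exactly the processes for which classical solvability always holds. In particular, adding a Brownian part to $L$ destroys this property.

The main case is type I. As in Krylov's theory of controlled diffusions \cite{Kry}, semiconcavity and the dynamic programming inequality together bound the operator. The difficulty is that curvature concentrated near a point may affect the cost without appearing in the value of the operator at that point. We show that a convergent L\'evy integral forces the value function to be unusually flat on a cone, along some sequence of scales. We then start the controlled process inside this cone, and use semiconcavity in time and space to carry the resulting inequality back to the vertex.

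Section 2 collects preliminaries, and Section 3 derives the consequences of dynamic programming that we need. Sections 4, 5 and 6 prove the three results in turn.

\section{Notations and Preliminaries}

Fix $T>0$. The letter $C$ denotes constants that may change between occurrences, and $\E_s=\E[\,\cdot\,|\mathcal F_s]$.

\subsection{Teugels martingales}

Throughout, $L$ is a nondeterministic real L\'evy process with $\int_{|\zeta|>1}e^{\lambda|\zeta|}\nu(d\zeta)<\infty$ for some $\lambda>0$, and $(\mathcal F_t)$ is its augmented filtration. Put $m_1=\E L_1$ and $m_2=\int\zeta^2\nu(d\zeta)$. Then
\[
L_t=m_1t+\sigma B_t+\int_0^t\!\!\int\zeta\,\tilde N(ds,d\zeta),
\]
where $B$ is a Brownian motion and $\tilde N$ is the compensated jump measure. Let $q_0,q_1,\dots$ be the orthonormal polynomials of $\mu=\zeta^2\nu+\sigma^2\delta_0$, and let $p_k(\zeta)=\zeta q_{k-1}(\zeta)$. The Teugels martingales are
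\[
H^{(k)}_t=\sigma q_{k-1}(0)B_t+\int_0^t\!\!\int p_k(\zeta)\,\tilde N(ds,d\zeta),\qquad k\ge1.
\]
They have the predictable representation property \cite{NS}. If $\mu$ has finite support, there are finitely many of them and $\ell^2$ denotes a Euclidean space. Polynomials are dense in $L^2(\mu)$. Hence, when $\sigma=0$, the $p_k$ form an orthonormal basis of $L^2(\nu)$. In that case every martingale is purely discontinuous.

\subsection{Estimates for BSDEs}

On $[t,t']\subset[0,T]$ consider
\begin{equation}\label{bsde}
Y_s=\eta+\int_s^{t'}\varphi(r,Y_r,Z_r)\,dr-\sum_k\int_s^{t'}Z^{(k)}_r\,dH^{(k)}_r,
\end{equation}
with square-integrable data and a generator uniformly Lipschitz in $(y,z)\in\R\times\ell^2$. Up to an isometry of the integrands, this is a BSDE driven by $B$ and $\tilde N$. It has a unique square-integrable solution, and the following facts are known.

\begin{lem}[\cite{KP,QS}]\label{lem:bsde}
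\begin{itemize}
\item[(i)] For $j\in\{2,4\}$,
\[
\E_t\Big[\sup_s|Y_s|^j+\Big(\int_t^{t'}\|Z_s\|^2ds\Big)^{j/2}\Big]\le C\,\E_t\Big[|\eta|^j+\Big(\int_t^{t'}|\varphi(s,0,0)|\,ds\Big)^j\Big].
\]
\item[(ii)] Let $\varphi=\alpha_sy+\langle\gamma_s,z\rangle+\kappa_s$, where $\alpha,\gamma$ are bounded and predictable and $\sum_k\gamma_s^{(k)}p_k>-1$ $\nu$-a.e. Then $Y_t=\E_t[\Gamma_{t'}\eta+\int_t^{t'}\Gamma_s\kappa_s\,ds]$, where $\Gamma>0$ solves $d\Gamma=\Gamma_-(\alpha\,ds+\sum_k\gamma^{(k)}dH^{(k)})$, $\Gamma_t=1$.
\end{itemize}
\end{lem}

Estimate (i) is often stated with $\int|\varphi(s,0,0)|^jds$ on the right. Applying that version to $Y+\int_t^\cdot\varphi(s,0,0)\,ds$ gives the one above.

\begin{lem}\label{lem:short}
Let $(\hat Y,\hat Z)$ be square integrable, with $d\hat Y_s=(\kappa_s-\varphi(s,\hat Y_s,\hat Z_s))\,ds+\sum_k\hat Z_s^{(k)}dH_s^{(k)}$ and $|\kappa|\le C$. Let $Y$ solve \eqref{bsde} with $t'=t+h$ and $\eta=\hat Y_{t+h}$. Then
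\[
\Big|Y_t-\hat Y_t-\E_t\int_t^{t+h}\kappa_s\,ds\Big|\le Ch^{3/2}.
\]
\end{lem}

\begin{proof}
The left side is at most $C\,\E_t\int_t^{t+h}(|Y-\hat Y|+\|Z-\hat Z\|)\,ds$. Lemma~\ref{lem:bsde}(i) gives $\E_t[\sup|Y-\hat Y|^2+\int\|Z-\hat Z\|^2ds]\le Ch^2$. Now use the Cauchy--Schwarz inequality.
\end{proof}

\section{DPP and Semiconcavity of the Value Function}

\subsection{Problem formulation}

Let $U$ be a nonempty compact subset of a Euclidean space. A control on $[t,T]$ is a $U$-valued process that is predictable for the filtration of $(L_s-L_t)_{s\ge t}$. For $x\in\R^n$ consider
\begin{equation}\label{fbsde}
\begin{cases}
dX_s=b(s,X_s,u_s)\,ds+F(s,X_{s-},u_s)\,dL_s,& X_t=x,\\
dY_s=-f(s,X_s,Y_s,Z_s,u_s)\,ds+\sum_kZ^{(k)}_s\,dH^{(k)}_s,& Y_T=\phi(X_T).
\end{cases}
\end{equation}
The system of \cite{LMT} is the case $b=0$. The value function is $W(t,x)=\inf_uY_t^{t,x;u}$. The following assumption is in force from now on.

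\begin{ass}\label{ass:data}
\begin{itemize}
\item[(i)] The maps $b,F:[0,T]\times\R^n\times U\to\R^n$ and $f:[0,T]\times\R^n\times\R\times\ell^2\times U\to\R$ are continuous, and $b$, $F$ and $f(\cdot,\cdot,0,0,\cdot)$ are bounded.
\item[(ii)] Their first derivatives in all variables except $u$ are bounded and Lipschitz, uniformly in $u$. Moreover $\phi\in C_b^3(\R^n)$.
\item[(iii)] At every argument of $f$, we have $\sum_k\partial_{z_k}f\;p_k>-1$ $\nu$-a.e.
\end{itemize}
\end{ass}

For generators linear in $z$, (iii) is the condition $\sum_k\gamma^{(k)}\Delta H^{(k)}>-1$ of \cite{LMT}. We write $\Lambda=\sup|F|$. For smooth $v$, with $b$ and $F$ evaluated at $(t,x,u)$, put
\begin{align}
\cL^uv&=(b+m_1F)\cdot Dv+\tfrac12\sigma^2F^\top D^2v\,F+\int\big[v(t,x+\zeta F)-v(t,x)-\zeta F\cdot Dv\big]\nu(d\zeta),\label{Lu}\\
\cL^{u,(k)}v&=\sigma^2q_{k-1}(0)\,F\cdot Dv+\int\big[v(t,x+\zeta F)-v(t,x)\big]p_k(\zeta)\,\nu(d\zeta),\notag
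\end{align}
and set $\cZ^uv=(\cL^{u,(k)}v)_{k\ge1}$ and $\cH^uv=\cL^uv+f(t,x,v,\cZ^uv,u)$. The HJB equation is
\begin{equation}\label{hjb}
\partial_tv+\inf_{u\in U}\cH^uv=0,\qquad v(T,\cdot)=\phi.
\end{equation}
When $\sigma=0$, the sequence $\cZ^uv\in\ell^2$ is defined for every Lipschitz $v$. It is bounded and continuous in $(t,x,u)$ by dominated convergence.

\subsection{The dynamic programming principle}

Let $G^{t,x;u}_{s,s'}[\eta]$ be the value at time $s$ of the BSDE in \eqref{fbsde} with terminal value $\eta$ at time $s'$. We recall the standard dynamic programming principle (DPP); see \cite{Peng,LiPeng,LMT}.

\begin{prop}\label{prop:dpp}
The function $W$ is bounded and uniformly Lipschitz in $x$. For $t\le s\le s'\le T$,
\[
W(t,x)=\inf_uG_{t,s}^{t,x;u}[W(s,X_s)],\qquad W(s,X_s)\le G^{t,x;u}_{s,s'}[W(s',X_{s'})]\quad\text{for every control }u.
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:bsde}(i), the costs are bounded and Lipschitz in $x$, uniformly in the control. Conditionally on $\mathcal F_s$, a control restricts to a control on $[s,T]$, so $Y_s\ge W(s,X_s)$. Conversely, pasting nearly optimal controls over a fine countable partition of $\R^n$ gives a continuation with $Y_s\le W(s,X_s)+\varepsilon$. The map $G$ is monotone, by linearization and Lemma~\ref{lem:bsde}(ii), and it is continuous in $L^2$. This proves the equality. Applying it conditionally on $\mathcal F_s$ gives the inequality.
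\end{proof}

\subsection{Semiconcavity}

The next estimate is related to those of \cite{Jing,Kry}. Since $\phi$ is smooth, it can be proved by shifting time in the coefficients, for any $\sigma$ and $\nu$.

\begin{lem}\label{lem:sc}
The function $W$ is Lipschitz on $[0,T]\times\R^n$. There is a constant $K$ such that, at every $(t,x)$, some $(a,p)\in\R\times\R^n$ with $|a|+|p|\le K$ satisfies
\begin{equation}\label{support}
W(t+s,x+y)\le W(t,x)+as+p\cdot y+K\big(|y|^2+|s|^{3/2}\big)\qquad(0\le t+s\le T,\ y\in\R^n).
\end{equation}
\end{lem}

\begin{proof}
The function $\cH^u\phi$ is bounded and Lipschitz in $(t,x)$, uniformly in $u$. Hence $\Theta(x)=\inf_u\cH^u\phi(T,x)$ is bounded and Lipschitz. Lemma~\ref{lem:short}, with $\hat Y=\phi(X)$ and $\kappa_s=\cH^{u_s}\phi(s,X_s)$, gives
\[
W(T-h,x)=\phi(x)+h\Theta(x)+O(h^{3/2})\quad\text{uniformly in }x.
\]
Fix $l\in[0,T]$. For $t\le T-l$, run \eqref{fbsde} on $[0,l]$ from $x$, with the coefficients evaluated at time $t+s$ and with terminal value $\phi(X_l)+(T-l-t)\Theta(X_l)$. Call the resulting cost $J(t,x;u)$. By the DPP and stationarity of the increments of $L$,
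\begin{equation}\label{shift}
W(t,x)=\inf_uJ(t,x;u)+O\big((T-l-t)^{3/2}\big).
\end{equation}
The function $J$ is Lipschitz in $(t,x)$, uniformly in $u$ and $l$. Taking $l=T-t'$ gives $|W(t,x)-W(t',x)|\le C(t'-t)$ for $t<t'$.

Next consider the points $(t\pm d,x\pm y)$ and $(t,x)$, with $d\ge0$, and take $l=T-t-d$. For a common control, label the three solutions by $\pm$ and $0$. Put $\delta=d+|y|$ and $\bar X=X^++X^--2X^0$, and define $\bar Y$ similarly. The usual forward estimates and Lemma~\ref{lem:bsde}(i) show that
\[
\sup|X^\pm-X^0|,\qquad\sup|Y^\pm-Y^0|,\qquad\Big(\int_0^l\|Z^\pm-Z^0\|^2ds\Big)^{1/2}
\]
have $L^4$ norms at most $C\delta$. Taylor's formula and Gronwall's lemma then give $\|\sup|\bar X|\|_{L^2}\le C\delta^2$. The process $\bar Y$ solves a linear BSDE with bounded coefficients, whose free term is bounded by
\[
C\Big(|\bar X|+d^2+\sum_\pm\big(|X^\pm-X^0|^2+|Y^\pm-Y^0|^2+\|Z^\pm-Z^0\|^2\big)\Big).
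\]
Its terminal value is bounded by $C(|\bar X_l|+\sum_\pm|X_l^\pm-X_l^0|^2+d|X_l^--X_l^0|)$. Thus $|\bar Y_0|\le C\delta^2$. Choosing a nearly optimal control at $(t,x)$ in \eqref{shift}, we get
\[
W(t+d,x+y)+W(t-d,x-y)-2W(t,x)\le C(|y|^2+d^{3/2}).
\]
For $\psi(\lambda)=W(t+\lambda s,x+\lambda y)-W(t,x)$, this implies
\[
2^k\psi(2^{-k})\le2^{k+1}\psi(2^{-k-1})+C2^{-k/2}(|y|^2+|s|^{3/2}).
\]
Summing over $k\ge0$ proves \eqref{support} at every point of differentiability, with $(a,p)$ the gradient. Such points are dense, and \eqref{support} passes to limits.
\end{proof}

Let $\cD(t,x)$ be the set of all pairs $(a,p)$ as in Lemma~\ref{lem:sc}. This set-valued map has nonempty, uniformly bounded values and a closed graph. In particular it has a Borel selection. Also $W(t,\cdot)-K|\cdot|^2$ is concave.

\subsection{Two estimates in the absence of a Gaussian part}

Suppose that $\sigma=0$. Then
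\[
c(t,x,u)=f\big(t,x,W(t,x),\cZ^uW(t,x),u\big)
\]
is bounded and continuous. It plays the role of an ordinary running cost.

\begin{lem}\label{lem:dec}
Let $\sigma=0$. For every $(t,x)$ and every control there is a predictable process $\kappa$, with $0\le\kappa\le C$, such that
\begin{equation}\label{dec}
dW(s,X_s)=\big(\kappa_s-c(s,X_s,u_s)\big)ds+\sum_k\cL^{u_s,(k)}W(s,X_{s-})\,dH_s^{(k)}.
\end{equation}
Moreover, for each $h\in(0,T-t]$ some control satisfies $\E\int_t^{t+h}\kappa_s\,ds\le Ch^{3/2}$.
\end{lem}

\begin{proof}
Put $\hat Y_s=W(s,X_s)$. By \eqref{support}, $\E_s\hat Y_{s+h}\le\hat Y_s+Ch$. For the opposite bound, let $(Y,Z)$ solve the BSDE on $[s,s+h]$ with terminal value $\hat Y_{s+h}$. Since $\E_s|\hat Y_{s+h}-\hat Y_s|^2\le Ch$, Lemma~\ref{lem:bsde}(i) applied to $Y-\hat Y_s$ gives $\E_s\int_s^{s+h}\|Z\|^2dr\le Ch$. The DPP now yields $\hat Y_s\le Y_s\le\E_s\hat Y_{s+h}+Ch$.

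By the Doob--Meyer theorem, $\hat Y$ is a martingale plus $\int\beta\,ds$ with $|\beta|\le C$. The martingale is purely discontinuous, and its jumps are $W(s,X_{s-}+F\Delta L_s)-W(s,X_{s-})$. This proves \eqref{dec} with $\kappa=\beta+c$.

Lemma~\ref{lem:short} and the DPP give the last assertion, and also $\E_s\int_s^{s+h}\kappa\,dr\ge-Ch^{3/2}$. Summing over fine partitions shows that $\int\kappa\,dr$ is a submartingale. It is continuous and of finite variation, so $\kappa\ge0$ a.e.
\end{proof}

\begin{lem}\label{lem:freeze}
Let $\sigma=0$, $|t_0-t|\le h$ and $|y_0|^2\le h$. Let $X$ start from $x+y_0$ at time $t_0\le T-h$, and put
\begin{equation}\label{xi}
\xi_s=y_0+\int_{t_0}^sb(t,x,u_r)\,dr+\int_{t_0}^sF(t,x,u_r)\,dL_r.
\end{equation}
Then $\E\sup_{t_0\le s\le t_0+h}|X_s-x-\xi_s|=o(h)$, uniformly in the control and in $t,t_0,x,y_0$.
\end{lem}

\begin{proof}
The difference $k_s=F(s,X_{s-},u_s)-F(t,x,u_s)$ satisfies $\E|k_s|^2\le Ch$. The same holds for $b$, so the drift contributes $O(h^{3/2})$. Split $L$ into its compensated jumps of size at most $\delta$ and a process of finite variation. This gives
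\[
\E\sup_s\Big|\int_{t_0}^sk\,dL\Big|\le Ch\Big(\int_{|\zeta|\le\delta}\zeta^2\nu(d\zeta)\Big)^{1/2}+C_\delta h^{3/2}.
\]
Divide by $h$, let $h\to0$, and then let $\delta\to0$.
\end{proof}

\section{The Existence and Uniqueness of Classical Solutions}

Let $V(t,x)=\operatorname{span}\{F(t,x,u):u\in U\}$. Its dimension may vary with $(t,x)$ and may be zero.

\begin{ass}\label{ass:noise}
Either $L$ is of type I and $b(t,x,u)\in V(t,x)$ for all $(t,x,u)$, or $L$ is of type II and $b=0$.
\end{ass}

For type I, \eqref{Lu} involves only first derivatives along $V(t,x)$. For type II the gradient terms cancel, and we read $\cL^uv$ as $\int[v(t,x+\zeta F)-v(t,x)]\nu(d\zeta)$.

\begin{defn}\label{def:classical}
A \emph{classical solution} of \eqref{hjb} is a bounded Lipschitz function $v$ on $[0,T]\times\R^n$, with $v(T,\cdot)=\phi$, that has the following properties on $(0,T)\times\R^n$.
\begin{itemize}
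\item[(i)] The derivative $\partial_tv$ exists and is continuous.
\item[(ii)] For type I, the restriction of $v(t,x+\cdot)$ to $V(t,x)$ is differentiable at $0$ for every $(t,x)$. We denote its gradient by $Dv(t,x)$.
\item[(iii)] The integral in $\cL^uv(t,x)$ converges absolutely for every $(t,x,u)$, and \eqref{hjb} holds at every point.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:classical}
Under Assumptions~\ref{ass:data} and \ref{ass:noise}, the value function $W$ is the unique classical solution of \eqref{hjb}, and $\cL^uW$ is bounded. For type I, the functions $F\cdot DW$ and $b\cdot DW$ are continuous on $(0,T)\times\R^n\times U$. If in addition $V(t,x)=\R^n$ everywhere, then $W\in C^1((0,T)\times\R^n)$.
\end{thm}

\begin{rmk}
Differentiability can fail in directions outside $V$. For $n=1$, $b=F=\phi=0$, $U=\{-1,1\}$ and $f=u\sin x$, we have $W=-(T-t)|\sin x|$. The theorem implies that $\inf_u\cH^uW$ is continuous. It does not assert that each $\cL^uW$ is continuous, or that the infimum is attained.
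\end{rmk}

The proof for type I rests on four lemmas, in all of which $L$ is of type I.

\subsection{The time scale of the noise}

Define $\tau(r)$ for $r>0$ by
\[
\frac1{\tau(r)}=\int\min\Big(\frac{\zeta^2}{r^2},\frac{|\zeta|}r\Big)\nu(d\zeta),
\]
and put $\tau(0)=0$. This is the scale that governs $L^1$ norms of infinitely divisible laws; compare part (iii) below with Marcus and Rosi\'nski \cite{MR}. Part (iv) replaces the scaling assumptions usually made on $\nu$.

\begin{lem}\label{lem:tau}
\begin{itemize}
\item[(i)] For $\lambda\ge1$ we have $\lambda\tau(r)\le\tau(\lambda r)\le\lambda^2\tau(r)$. Also $\nu(|\zeta|>r)\le1/\tau(r)$. As $r\to0$, $r^2=o(\tau(r))$ and $\tau(r)=o(r)$.
\item[(ii)] If $r\le1$, $h\le\tau(r)$ and $k$ is bounded and predictable, then
\[
\E\sup_{t\le s\le t+h}\Big|\int_t^sk\,dL\Big|\le Cr\Big(\frac1{\tau(r)}\E\int_t^{t+h}|k_s|^2ds\Big)^{1/2}.
\]
\item[(iii)] With $\tilde L_h=L_h-m_1h$, we have $\E|\tilde L_{\tau(r)}|\ge c_0r$ for an absolute constant $c_0>0$.
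\item[(iv)] There is a sign $e\in\{-1,1\}$ such that every Borel function $\gamma\ge0$ with $\int\gamma\,d\nu<\infty$ satisfies $\liminf_{r\downarrow0}\gamma(er)/\tau(r)=0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The inequalities follow from the definition. Moreover
\[
\frac{r^2}{\tau(r)}=\int\min(\zeta^2,r|\zeta|)\,d\nu\to0,\qquad\frac r{\tau(r)}=\int\min(\zeta^2/r,|\zeta|)\,d\nu\to\infty.
\]

(ii) The compensated jumps of size at most $r$ have variance at most $r^2/\tau(r)$ per unit time. The rest of $L$ has expected variation at most $|m_1|+2r/\tau(r)\le Cr/\tau(r)$ per unit time. Apply Doob's inequality to the first part and the Cauchy--Schwarz inequality to the second.

(iii) Put $h=\tau(r)$ and $\psi(\theta)=\int(1-\cos\theta\zeta)\,\nu(d\zeta)$. For $0\le\theta\le1/r$ we have $h\psi(\theta)\le1$, so $1-\E\cos(\theta\tilde L_h)\ge1-e^{-h\psi(\theta)}\ge h\psi(\theta)/2$. Hence
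\[
\E|\tilde L_h|=\frac2\pi\int_0^\infty\frac{1-\E\cos(\theta\tilde L_h)}{\theta^2}\,d\theta\ge\frac h\pi\int|\zeta|\int_0^{|\zeta|/r}\frac{1-\cos w}{w^2}\,dw\,\nu(d\zeta)\ge c_0r.
\]
In the last step we used that the inner integral is at least a constant times $\min(|\zeta|/r,1)$.

(iv) It suffices to prove that $\int_{|\zeta|\le1}\tau(|\zeta|)\,\nu(d\zeta)=\infty$, and to take for $e$ a side of the origin on which this integral diverges. Suppose that it is finite. For $|\zeta|>r$ we have $\tau(r)|\zeta|/r\le\tau(|\zeta|)$. Since $\tau(r)/r\to0$, dominated convergence gives
\[
\frac{\tau(r)}r\int_{|\zeta|>r}|\zeta|\,\nu(d\zeta)\to0.
\]
Put $m(r)=\int_{|\zeta|\le r}\zeta^2\nu(d\zeta)>0$. By the definition of $\tau$, it follows that $\tau(r)m(r)/r^2\to1$. Thus, for all small $\delta$,
\[
\int_{|\zeta|\le\delta}\tau(|\zeta|)\,\nu(d\zeta)\ge\frac12\int_{|\zeta|\le\delta}\frac{\zeta^2}{m(|\zeta|)}\,\nu(d\zeta)\ge\frac12.
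\]
This contradicts the assumed integrability as $\delta\to0$.
\end{proof}

\subsection{The equation at a given point}

Fix $(t,x)\in(0,T)\times\R^n$ and $(a,p)\in\cD(t,x)$. Write $V=V(t,x)$, $F_u=F(t,x,u)$ and $b_u=b(t,x,u)$. The function
\begin{equation}\label{g}
g(y)=W(t,x)+p\cdot y+K|y|^2-W(t,x+y)
\end{equation}
is convex and nonnegative, and $g(0)=0$. Define
\begin{equation}\label{Hu}
\cH(u)=p\cdot(b_u+m_1F_u)+Km_2|F_u|^2-\int g(\zeta F_u)\,\nu(d\zeta)+c(t,x,u).
\end{equation}
We will show that $a+\inf_u\cH(u)=0$. Choose a basis $v_1,\dots,v_d$ of $V$ among the vectors $F_u$. In this subsection constants may depend on $(t,x)$ unless we say otherwise.

\begin{lem}\label{lem:sub}
\begin{itemize}
\item[(i)] For every $u\in U$, $a+\cH(u)\ge0$. In particular $\int g(\zeta F_u)\,\nu(d\zeta)\le C$, with $C$ independent of $(t,x,u)$.
\item[(ii)] On bounded subsets of $V$ we have $g(y)\le C\tau(|y|)$.
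\end{itemize}
\end{lem}

\begin{proof}
Use the constant control $u$ from $(t,x)$, and let $\xi$ be given by \eqref{xi} with $t_0=t$ and $y_0=0$. Then $\xi_{t+h}$ has the law of $hb_u+L_hF_u$. By Lemmas~\ref{lem:dec} and \ref{lem:freeze},
\begin{equation}\label{const}
W(t,x)\le\E W(t+h,x+\xi_{t+h})+hc(t,x,u)+o(h).
\end{equation}

(i) Combine \eqref{support} with $W(t+h,x+y)\le W(t,x+y)+Ch$ to obtain
\[
W(t+h,x+y)\le W(t,x)+ah+p\cdot y+K|y|^2+Kh^{3/2}-\big(g(y)-Ch\big)^+.
\]
The measures $h^{-1}\mathbb P(L_h\in\cdot)$ converge vaguely to $\nu$ on $\R\setminus\{0\}$ \cite[Corollary 8.9]{Sato}. Therefore
\[
\liminf_{h\to0}h^{-1}\E\big(g(\xi_{t+h})-Ch\big)^+\ge\int g(\zeta F_u)\,\nu(d\zeta).
\]
Insert these two facts in \eqref{const}, divide by $h$, and let $h\to0$.

(ii) Since $W$ is Lipschitz, \eqref{const} gives $\E W(t,x+\tilde L_hF_u)\ge W(t,x)-Ch$. Equivalently, $\E g(\tilde L_hF_u)\le Ch$. Take $h=\tau(r)$ with $r$ small. By Lemma~\ref{lem:tau}(iii), the positive and negative parts of $\tilde L_h$ both have mean at least $c_0r/2$. The function $g$ is nondecreasing along rays, so Jensen's inequality gives
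\[
g(\pm\tfrac12c_0rF_u)\le\E g\big(\pm(\tilde L_h)^\pm F_u\big)\le\E g(\tilde L_hF_u)\le C\tau(r).
\]
Apply this to $v_1,\dots,v_d$, and use convexity and Lemma~\ref{lem:tau}(i).
\end{proof}

Since $\tau(r)=o(r)$, part (ii) shows that $W(t,\cdot)$ is differentiable along $V$ at $x$, with gradient the projection of $p$ on $V$. By part (i), the integral in $\cL^uW(t,x)$ converges absolutely. Thus
\begin{equation}\label{HH}
\cH(u)=\cH^uW(t,x).
\end{equation}

For the reverse inequality we need a region where $g$ is much smaller than the bound in (ii). When $\nu$ is one-sided, this region need not contain a neighbourhood of the origin.

\begin{lem}\label{lem:flat}
There are a ball $\cB=\{y\in V:|y-\bar y|\le1+\Lambda\}$, with $\bar y\in V$, and a constant $C$ with the following property. For every $M\ge2$ there is a sequence $r\to0$ along which $\sup_{r\cB}g=o(\tau(r))$ and
\begin{equation}\label{shiftest}
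\int_{|\zeta|>r}g(y+\zeta F_u)\,\nu(d\zeta)\le\int g(\zeta F_u)\,\nu(d\zeta)+CM^{-1/2}+o(1),
\end{equation}
uniformly in $y\in r\cB$ and $u\in U$.
\end{lem}

\begin{proof}
The case $V=\{0\}$ is trivial. Otherwise, Lemmas~\ref{lem:sub}(i) and \ref{lem:tau}(iv) give a sequence $\rho\to0$ with $\sum_ig(e\rho v_i)=o(\tau(\rho))$. Let $\Sigma$ be the simplex with vertices $0,ev_1,\dots,ev_d$. By convexity, $\sup_{\rho\Sigma}g=o(\tau(\rho))$.

Since $\Sigma$ has nonempty interior in $V$, some dilate $C_0\Sigma$ with $C_0\ge1$ contains a ball $\cB$ of radius $1+\Lambda$. Put $r=\rho/(C_0M)$. Both $r\cB$ and $Mr\cB$ lie in $\rho\Sigma$, so $g=o(\tau(r))$ uniformly on both sets.

Let $y\in r\cB$. For $|\zeta|>1$ we have $|g(y+\zeta F_u)-g(\zeta F_u)|\le Cr|\zeta|$, which contributes $o(1)$ to \eqref{shiftest}. For $r<|\zeta|\le1$, put $\alpha=r/\max(Mr,|\zeta|)\le1/2$. From
\[
y+\zeta F_u=(1-2\alpha)\,\zeta F_u+\alpha\,(2\zeta F_u)+\alpha\,(y/\alpha)
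\]
we obtain
\[
g(y+\zeta F_u)\le g(\zeta F_u)+\alpha g(2\zeta F_u)+\alpha g(y/\alpha).
\]
If $|\zeta|\le Mr$, then $y/\alpha\in Mr\cB$. On this range the last term has integral at most $o(\tau(r))\,\nu(|\zeta|>r)=o(1)$. If $|\zeta|>Mr$, then $|y/\alpha|\le C|\zeta|$. By Lemma~\ref{lem:sub}(ii), the remaining error is therefore at most
\[
C\int_{r<|\zeta|\le1}\alpha\,\tau(|\zeta|)\,\nu(d\zeta).
\]
On the shell $2^kr<|\zeta|\le2^{k+1}r$ we have $\alpha\le M^{-1/2}2^{-k/2}$, and the integral of $\tau(|\zeta|)$ over the shell is at most $4$ by Lemma~\ref{lem:tau}(i). Summing over $k\ge0$ proves \eqref{shiftest}.
\end{proof}

\begin{lem}\label{lem:super}
We have $a+\inf_u\cH(u)\le0$.
\end{lem}

\begin{proof}
Fix $M\ge2$ and $\varepsilon\in(0,1)$, and let $r\to0$ along the sequence of Lemma~\ref{lem:flat}. The constants $C$ below do not depend on $M$, $\varepsilon$ or $r$. Put
\[
h=\varepsilon\tau(r),\qquad y_0=r\bar y,\qquad t_0=t-h.
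\]
Then $|y_0|^2=o(h)$. Start $X$ from $(t_0,x+y_0)$, with a control for which $\E\int_{t_0}^t\kappa\,ds\le Ch^{3/2}$. Let $\xi$ be given by \eqref{xi}. It takes values in $V$ by Assumption~\ref{ass:noise}. Set
\[
\theta=\inf\{s\ge t_0:|\xi_s-y_0|>r\}\wedge t.
\]
By Lemma~\ref{lem:tau}(i) and (ii), $\mathbb P(\theta<t)\le C\sqrt\varepsilon$. Hence $\E(t-\theta)\le C\sqrt\varepsilon\,h$.

Stop \eqref{dec} at $\theta$. Using $\kappa\ge0$, Lemma~\ref{lem:freeze}, the Lipschitz property of $W$ and the continuity of $c$, we find
\begin{equation}\label{low}
W(t_0,x+y_0)\ge\E\Big[W(t,x+\xi_\theta)+\int_{t_0}^\theta c(t,x,u_s)\,ds\Big]-C\sqrt\varepsilon\,h-o(h).
\end{equation}
We expand $W(t,x+\xi_\theta)$ by \eqref{g}. Since $|\xi_s|\le Cr$ for $s<\theta$, It\^o's formula gives
\[
\E\big[p\cdot\xi_\theta+K|\xi_\theta|^2\big]=p\cdot y_0+\E\int_{t_0}^\theta\big[p\cdot(b_{u_s}+m_1F_{u_s})+Km_2|F_{u_s}|^2\big]ds+o(h).
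\]
For $s\le\theta$ we have $\xi_{s-}\in r\cB$. Also $\xi_\theta\in r\cB$ unless $|\Delta L_\theta|>r$. By the compensation formula and Lemma~\ref{lem:flat},
\begin{align*}
\E g(\xi_\theta)&\le\sup_{r\cB}g+\E\int_{t_0}^\theta\!\int_{|\zeta|>r}g(\xi_{s-}+\zeta F_{u_s})\,\nu(d\zeta)\,ds\\
&\le\E\int_{t_0}^\theta\!\int g(\zeta F_{u_s})\,\nu(d\zeta)\,ds+CM^{-1/2}h+o(h).
\end{align*}
Insert these estimates in \eqref{low}. The time integrals add up to $\E\int_{t_0}^\theta\cH(u_s)\,ds$, and $\cH$ is bounded. Thus
\[
W(t_0,x+y_0)\ge W(t,x)+p\cdot y_0+h\inf_u\cH(u)-C(\sqrt\varepsilon+M^{-1/2})h-o(h).
\]
On the other hand, \eqref{support} and $|y_0|^2=o(h)$ give
\[
W(t_0,x+y_0)\le W(t,x)+p\cdot y_0-ah+o(h).
\]
Hence $a+\inf_u\cH(u)\le C(\sqrt\varepsilon+M^{-1/2})$. Let $\varepsilon\to0$ and $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:classical}}

\begin{proof}
\emph{Step 1: Existence for type I.} Lemma~\ref{lem:sub} gives differentiability along $V$, absolute convergence, and the bound on $\cL^uW$. By Lemmas~\ref{lem:sub} and \ref{lem:super} and by \eqref{HH}, every $(a,p)\in\cD(t,x)$ satisfies
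\[
a=-\inf_u\cH^uW(t,x).
\]
So $a$ is a single-valued function of $(t,x)\in(0,T)\times\R^n$. It is continuous because $\cD$ is bounded and has a closed graph. The Lipschitz function $W$ satisfies $\partial_tW=a$ almost everywhere, and therefore everywhere.

The same closed graph argument applies to $p\cdot F$ and $p\cdot b$, which do not depend on the choice of $(a,p)$. If $V=\R^n$ everywhere, it applies to $p$ itself.

\emph{Step 2: Existence for type II.} Now $\int|\zeta|\,d\nu<\infty$, so $\cL^uW$ converges absolutely and is bounded and continuous in $(t,x,u)$. The path of $X$ is the sum of its absolutely summable jumps. The same is then true of its image under the Lipschitz function $W(t+h,\cdot)$. By the compensation formula,
\[
\E W(t+h,X_{t+h})=W(t+h,x)+\E\int_t^{t+h}\cL^{u_s}W(t,x)\,ds+o(h),
\]
uniformly in the control. Lemma~\ref{lem:dec} now gives $W(t,x)=W(t+h,x)+h\inf_u\cH^uW(t,x)+o(h)$. Thus the right time derivative of $W$ exists everywhere and is continuous, which proves the claim.

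\emph{Step 3: Uniqueness.} Let $v,v'$ be classical solutions, and suppose that $w=v-v'$ is positive somewhere. Take $\lambda>\|\partial_yf\|_\infty$ and $\psi(x)=(1+|x|^2)^{1/2}$. For small $\varepsilon$, the function $e^{\lambda t}w-\varepsilon\psi-\varepsilon/t$ attains its maximum at some $(t,x)\in(0,T)\times\R^n$. There $\partial_tw\le-\lambda w$, and $w\ge c_1$ for a constant $c_1>0$ independent of $\varepsilon$.

Put $\tilde w=w-\varepsilon e^{-\lambda t}\psi$ and $j(\zeta)=\tilde w(t,x+\zeta F)-\tilde w(t,x)\le0$. For type I we have $D\tilde w(t,x)=0$, so for both types $\cL^u\tilde w=\int j\,d\nu$. By the mean value theorem and Assumption~\ref{ass:data}(iii), there is $\gamma>-1$ with $\|\gamma\|_{L^2(\nu)}\le C$ such that
\[
\cH^uv-\cH^uv'\le\int(1+\gamma)j\,d\nu+\|\partial_yf\|_\infty w+C\varepsilon\le\|\partial_yf\|_\infty w+C\varepsilon.
\]
Subtracting the two equations gives $(\lambda-\|\partial_yf\|_\infty)c_1\le C\varepsilon$, which is false for small $\varepsilon$. Hence $v\le v'$, and by symmetry $v=v'$.
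\end{proof}

\section{It\^o's Formula and the Verification Theorem}

Since $\cL^uW$ is not known to be continuous, It\^o's formula does not follow by mollification. We prove it by a second use of Lemma~\ref{lem:tau}(iv).

\begin{thm}\label{thm:ver}
Let Assumptions~\ref{ass:data} and \ref{ass:noise} hold. For every $(t,x)$ and every control $u$,
\begin{equation}\label{ito}
dW(s,X_s)=(\partial_tW+\cL^{u_s}W)(s,X_s)\,ds+\sum_k\cL^{u_s,(k)}W(s,X_{s-})\,dH_s^{(k)}.
\end{equation}
The control is optimal if and only if
\begin{equation}\label{opt}
\cH^{u_s}W(s,X_s)=\inf_{u'\in U}\cH^{u'}W(s,X_s)\qquad ds\otimes d\mathbb P\text{-a.e.}
\end{equation}
In that case $Y_s=W(s,X_s)$ and $Z_s^{(k)}=\cL^{u_s,(k)}W(s,X_{s-})$.
\end{thm}

\begin{proof}
For type II, approximate the path of $X$ by paths with finitely many jumps. Since $W$ is Lipschitz and $\partial_tW$ is continuous, we find that the increment of $W(s,X_s)$ is $\int\partial_tW\,ds$ plus the sum of its jumps. Compensating this sum gives \eqref{ito}. In Steps 1--4 we treat type I.

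\emph{Step 1: The remainder.} Choose a Borel selection $(a,p)$ of $\cD$. Put $P_s=p(s,X_{s-})$, $F_s=F(s,X_{s-},u_s)$ and
\[
R_s(\zeta)=W(s,X_{s-}+\zeta F_s)-W(s,X_{s-})-\zeta P_s\cdot F_s.
\]
By Lemma~\ref{lem:sub}(i), $\int|R_s|\,d\nu\le C$. Define
\[
A_s=W(s,X_s)-W(t,x)-\int_t^s\partial_tW(q,X_q)\,dq-\int_t^sP_q\cdot dX_q-\sum_{t<q\le s}R_q(\Delta L_q).
\]
By \eqref{dec}, the martingale terms cancel and $A=\int_t^\cdot\alpha_s\,ds$, where $\alpha_s=\kappa_s-(\partial_tW+\cH^{u_s}W)(s,X_s)$ is bounded. We must show that $\alpha=0$ a.e.

The function $\gamma_s(\zeta)=K|F_s|^2\zeta^2-R_s(\zeta)$ is convex, nonnegative and zero at $0$. Apply Lemma~\ref{lem:tau}(iv) to $\E\int_t^T\gamma_s(\cdot)\,ds$. We take $e=1$; the other case follows by changing the sign of $\lambda$ below. We obtain a sequence $r\to0$ along which
\begin{equation}\label{Rflat}
\E\int_t^T\sup_{0\le\lambda\le r}|R_s(\lambda)|\,ds=o(\tau(r)).
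\end{equation}

Fix $\varepsilon\in(0,1)$ and put $h=\varepsilon\tau(r)$. We work on the product space of all $(s,\omega,\vartheta)\in(t,T)\times\Omega\times(0,1)$, and write $s'=s+\vartheta h$. We discard the set $s>T-h$, whose measure tends to zero. In Steps 2--4, $o(\cdot)$ and $O(\cdot)$ refer to convergence and boundedness in measure on this space. Almost everywhere, $L$ and $X$ do not jump at $s$ or $s'$. By Lemma~\ref{lem:tau}(ii), the set
\[
\mathcal E=\Big\{\sup_{s\le q<s'}|L_q-L_s|\le r/4\Big\}
\]
has a complement of measure at most $C\sqrt\varepsilon$. By \eqref{Rflat}, both $R_s$ and $R_{s'}$ are $o(h)$ uniformly on $[0,r]$.

\emph{Step 2: Comparison of the times $s$ and $s'$.} Write $\mathbf x=(s,X_s)$, $V=V(\mathbf x)$ and
\[
\Psi(q,y)=W(q,X_s+y)-W(\mathbf x)-(q-s)\,\partial_tW(\mathbf x)-P_s\cdot y.
\]
This function is Lipschitz, and $\Psi(s,\lambda F_s)=R_s(\lambda)$. It has two further properties.
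\begin{itemize}
\item[(a)] By continuity of $\partial_tW$, we have $\Psi(q,y)-\Psi(s,y)=o(h)$, uniformly for $q\in[s,s+h]$ and $|y|=O(r)$.
\item[(b)] On balls of $V$ centred at $0$ with radius $O(r)$, the function $\Psi(s,\cdot)$ has Lipschitz constant $O(h/r)$. This follows from Lemma~\ref{lem:sub}(ii) and the convexity of $g$. The constant depends on $\mathbf x$, which does not affect convergence in measure.
\end{itemize}

Let $\xi$ be the process \eqref{xi} frozen at $\mathbf x$, with $t_0=s$ and $y_0=0$. It takes values in $V$. By Lemmas~\ref{lem:tau}(ii) and \ref{lem:freeze}, uniformly in $q\in(s,s+h]$,
\begin{equation}\label{sizes}
\xi_q=O(r),\qquad X_q-X_s-\xi_q=o(h),\qquad r|F_q-F(\mathbf x,u_q)|=O(r^2)=o(h).
\end{equation}
Translations are continuous in $L^1$, so $u_{s'}-u_s=o(1)$. Hence $F(\mathbf x,u_{s'})-F_s\to0$ in $L^2$ of the product space. Lemma~\ref{lem:tau}(ii) and $h=o(r)$ then give $\xi_{s'}-(L_{s'}-L_s)F_s=o(r)$. Consequently, for $0\le\lambda\le r$,
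\[
X_{s'}-X_s+\lambda F_{s'}=(L_{s'}-L_s+\lambda)F_s+e_1+e_2,\qquad e_1\in V,\quad e_1=o(r),\quad e_2=o(h).
\]

Take $\lambda\in\{r/4,3r/4\}$. On $\mathcal E$ we have $L_{s'}-L_s+\lambda\in[0,r]$, so (a) and (b) give
\[
\Psi(s',X_{s'}-X_s+\lambda F_{s'})=R_s(L_{s'}-L_s+\lambda)+o(h)=o(h).
\]
The left side equals $\Psi(s',X_{s'}-X_s)+\lambda(P_{s'}-P_s)\cdot F_{s'}+R_{s'}(\lambda)$. Put $k_q=\frac rh(P_q-P_s)\cdot F_q$. Comparing the two values of $\lambda$, we conclude that
\begin{equation}\label{two}
\Psi(s',X_{s'}-X_s)=o(h)\quad\text{and}\quad k_{s'}=o(1)\qquad\text{on }\mathcal E.
\end{equation}

\emph{Step 3: The stochastic integral.} Apply \eqref{support} at $(q,X_{q-})$ with $y=\pm rF_q$. This gives
\[
\mp hk_q\le\Psi(q,X_{q-}-X_s)-\Psi(q,X_{q-}-X_s\pm rF_q)+Cr^2.
\]
By (a), (b) and \eqref{sizes}, it follows that $\sup_{s<q\le s+h}|k_q|=O(1)$. For $M>0$, let $k_q^M=k_q$ if $|k_q|\le M$ and $\sup_{s\le q'<q}|L_{q'}-L_s|\le r/4$, and let $k_q^M=0$ otherwise. This process is predictable. By \eqref{two} and bounded convergence, $k_{s'}^M\to0$ in $L^2$ of the product space. Lemma~\ref{lem:tau}(ii) gives $\int_s^{s'}k^M\,dL=o(r)$.

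On $\mathcal E\cap\{\sup_q|k_q|\le M\}$ this integral equals $\int_s^{s'}k\,dL$. Since $M$ is arbitrary, $\int_s^{s'}(P_q-P_s)\cdot F_q\,dL_q=o(h)$ on $\mathcal E$. The corresponding drift integral is $o(h)$ because $b$ and $b\cdot DW$ are continuous. Thus
\begin{equation}\label{three}
\int_s^{s'}(P_q-P_s)\cdot dX_q=o(h)\qquad\text{on }\mathcal E.
\end{equation}

\emph{Step 4: The remainder vanishes.} We have
\begin{align*}
A_{s'}-A_s={}&\Psi(s',X_{s'}-X_s)-\int_s^{s'}\big[\partial_tW(q,X_q)-\partial_tW(\mathbf x)\big]dq\\
&-\int_s^{s'}(P_q-P_s)\cdot dX_q-\sum_{s<q\le s'}R_q(\Delta L_q).
\end{align*}
On $\mathcal E$, the first three terms are $o(h)$ by \eqref{two}, continuity of $\partial_tW$, and \eqref{three}. On $\mathcal E$ the last sum contains only jumps of size at most $r$. Its $L^1$ norm there is at most $h\,\E\int_t^T\int_{|\zeta|\le r}|R_q|\,d\nu\,dq=o(h)$.

Thus $(A_{s'}-A_s)/h\to0$ in measure on $\mathcal E$. But this quotient converges a.e.\ to $\vartheta\alpha_s$. Hence $\{\alpha\ne0\}$ has measure at most $C\sqrt\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{ito}.

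\emph{Step 5: Verification.} For both types, \eqref{dec}, \eqref{ito} and \eqref{hjb} show that $\kappa_s$ is the difference of the two sides of \eqref{opt}. After linearization, $Y_s-W(s,X_s)$ solves a BSDE as in Lemma~\ref{lem:bsde}(ii), with free term $\kappa$ and zero terminal value. Therefore
\[
Y_t^{t,x;u}-W(t,x)=\E\int_t^T\Gamma_s\kappa_s\,ds,\qquad\Gamma>0,\quad\kappa\ge0.
\]
So $u$ is optimal exactly when $\kappa=0$ a.e. In that case uniqueness for the BSDE identifies $Y$ and $Z$.
\end{proof}

\section{The Necessity of the Condition on the Noise}

If $L$ is of neither type, then either $L$ has finite variation and a nonzero drift, or $\sigma>0$. In the second case the quadratic variation $[L]_t=\sigma^2t+\sum_{s\le t}(\Delta L_s)^2$ has finite variation and a nonzero drift. Motion tangent to circles, a device familiar from stochastic representations of curvature flow \cite{ST}, turns $[L]$ into a function of the state. This lets us treat the two cases together.

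\begin{thm}\label{thm:counter}
Suppose that $L$ is neither of type I nor of type II. Let $n=1$ if $\sigma=0$, and $n=2$ if $\sigma>0$. Let $U=\{0,1\}$, $b=0$ and $f=0$. There are time-independent $F(\cdot,u),\phi\in C_b^\infty$ and a point $x$ such that $W(\cdot,x)$ fails to be differentiable at some $t\in(0,T)$.
\end{thm}

\begin{proof}
\emph{Step 1: Reduction to one dimension.} If $\sigma=0$, put $d_L=m_1-\int\zeta\,d\nu\ne0$, and take
\[
F=u/d_L,\qquad S=L/d_L,\qquad Q(x)=x.
\]
If $\sigma>0$, let $\chi$ be smooth, zero near $0$ and equal to $1$ on $[1/2,\infty)$. Take
\[
F(x,u)=u\,\chi(|x|)\,\frac{(-x_2,x_1)}{|x|},\qquad S=[L]/\sigma^2,\qquad Q(x)=\frac{|x|^2-1}{\sigma^2}.
\]
Here we consider only starting points with $|x|\ge1/2$. Since $x\cdot F=0$, we then have $d|X|^2=u\,d[L]$.

In both cases $dQ(X)=u\,dS$, where $S_s=s+\sum_{s'\le s}\Delta S_{s'}$ has a L\'evy measure $\nu_S$ with $\int|\zeta|\,d\nu_S<\infty$. In particular $S_s/s\to1$ in probability as $s\to0$.

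Choose $\Phi\in C_c^\infty(\R)$ with $\Phi(q)=q$ on $[-1,1]$ and $\Phi(3)=-1$. Put $\phi_0(q)=\varepsilon\Phi(q/\varepsilon)$ and $\phi=\phi_0\circ Q$. Fix $\varepsilon$ so small that $3\varepsilon<T$, $\sigma^2\varepsilon<1/2$, and
\begin{equation}\label{eps}
\E\phi_0(S_{3\varepsilon})<0,\qquad\int\min\big(\|\Phi'\|_\infty|\zeta|,\,2\varepsilon\|\Phi\|_\infty\big)\nu_S(d\zeta)\le\frac12.
\end{equation}
Then $W(T-l,x)=w(l,Q(x))$, where
\[
w(l,q)=\inf_u\E\phi_0\Big(q+\int_0^lu\,dS\Big).
\]
The function $w(l,\cdot)$ obeys the same supremum and Lipschitz bounds as $\phi_0$. Put $A=\phi_0-w$ on $[0,T]\times[-\varepsilon,\varepsilon]$. Then $A$ is Lipschitz, $A\ge0$, $A(0,\cdot)=0$ and $A(3\varepsilon,0)>0$. By \eqref{support} and a smooth change of variable, at every point there is a pair $(a,p)$, bounded uniformly, with
\begin{equation}\label{subA}
A(l+s,q+y)\ge A(l,q)+as+py-C(y^2+|s|^{3/2}).
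\end{equation}

\emph{Step 2: A region where moving does not help.} Suppose that $\partial_qw\ge1/2$ a.e.\ on a rectangle $[l_1,l_2]\times I$, with $I\subset(-\varepsilon,\varepsilon)$ open. We claim that $w$ does not depend on $l$ there.

Fix $(l,q)$ in the rectangle with $l<l_2$, and let $\psi$ be a fine mollification of $w(l,\cdot)$. By \eqref{eps}, the function $\psi'+\int[\psi(\cdot+\zeta)-\psi]\,d\nu_S$ is nonnegative on a fixed neighbourhood of $q$, and it is at least $-C$ everywhere. The process $q+\int_0^su\,dS$ lies outside this neighbourhood with probability at most $Cs$. By It\^o's formula, $\E\psi(q+\int_0^hu\,dS)\ge\psi(q)-Ch^2$ for every control. Removing the mollification and using the DPP, we get
\[
w(l,q)-Ch^2\le w(l+h,q)\le w(l,q),
\]
where the upper bound comes from $u=0$. This proves the claim.

\emph{Step 3: A kink in time.} Let $(l^*,q^*)$ minimize $l+4q^2/\varepsilon$ over the closure of $\{A>0\}$, and let $m$ be the minimum. Since $m\le3\varepsilon$, we have $l^*<T$ and $|q^*|<\varepsilon$. The function $A$ vanishes on $\{l+4q^2/\varepsilon<m\}$ and on $\{l=0\}$. Hence it vanishes at $(l^*,q^*)$.

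Suppose that every pair satisfying \eqref{subA} at $(l^*,q^*)$ has $p=0$. Limits of gradients of $A$ are such pairs, so $|\partial_qA|\le1/2$ a.e.\ nearby. Since $\phi_0'=1$ there, Step 2 shows that $A$ does not depend on $l$ in a small rectangular neighbourhood of $(l^*,q^*)$. If the rectangle is narrow enough, $A$ vanishes on its lower edge. Then $A=0$ near $(l^*,q^*)$, which contradicts the choice of this point.

So some pair at $(l^*,q^*)$ has $p\ne0$. This excludes $l^*=0$, because $A(0,\cdot)=0$. Since $A=0$ on $\{l+4q^2/\varepsilon<m\}$, inequality \eqref{subA} forces $(a,p)$ to be a nonnegative multiple of $(1,8q^*/\varepsilon)$. Hence $a>0$. Now $A(l,q^*)=0$ for $l\le l^*$, while $A(l^*+s,q^*)\ge as-Cs^{3/2}$ for $s>0$. Thus $W(\cdot,x)$ is not differentiable at $T-l^*$ when $Q(x)=q^*$.
\end{proof}

Theorems~\ref{thm:classical} and \ref{thm:counter} together give the characterization.

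\begin{thm}\label{thm:iff}
Let $L$ be a nondeterministic real L\'evy process with an exponential moment as in Section 2, and consider \eqref{fbsde} with $b=0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The process $L$ is of type I or of type II.
\item[(ii)] For every $n$, every compact $U$ and all data satisfying Assumption~\ref{ass:data}, the derivative $\partial_tW$ exists throughout $(0,T)\times\R^n$.
\end{itemize}
When they hold, $W$ is the unique classical solution of \eqref{hjb} for all such data.
\end{thm}

\section{Conclusion}

For smooth, bounded control systems driven by one real L\'evy process, classical solvability of the HJB equation for all data is a property of the noise alone. It holds exactly when the process has no Gaussian part and is not of finite variation with a nonzero drift. In that case optimal controls are characterized by pointwise minimization of the Hamiltonian, and the Teugels coefficients of the optimal cost are obtained by applying $\cL^{u,(k)}$ to the value function. The proof uses a single time scale $\tau$ for all noise directions, so it does not cover multidimensional L\'evy processes with unrelated components. It also gives no explicit modulus of continuity for $\partial_tW$.

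\end{document}
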